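\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\id}{\mathrm{id}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Short Proofs of Free Functional Inequalities on the Line
under Convexity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give shorter proofs of the free transportation, Log-Sobolev, HWI and
Poincar\'e inequalities of Ledoux and Popescu for uniformly convex potentials
on $\R$, with sharp constants. We also cover their extensions: $L^p$ versions
of the first three, HWI for semiconvex potentials, and transportation for
convex $C^2$ potentials that are uniformly convex only near infinity.
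Potentials are assumed $C^1$, except in the Poincar\'e inequality. The case of
convexity near infinity reduces to a triangle inequality. Log-Sobolev and HWI
are obtained without smoothing the measure. The Poincar\'e inequality follows
from a maximum principle and the Cauchy--Schwarz inequality on the chords of a
disc. One misprinted constant is corrected.
\end{abstract}

\section{Introduction}

A probability measure on $\R^d$ with a uniformly convex potential satisfies
four closely related inequalities. Talagrand's transportation inequality
\cite{Tal} bounds the Wasserstein distance in terms of relative entropy.
The Log-Sobolev inequality \cite{Gross} bounds entropy by Fisher information.
The HWI inequality of Otto and Villani \cite{OV} involves all three
quantities, and the Poincar\'e inequality is their common linearization.
Cordero-Erausquin \cite{CE} showed how to read the first three directly from
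the optimal transport map.

In one-dimensional free probability, the role of entropy is taken by the
logarithmic energy
\begin{equation}\label{e:E}
E(\mu)=E_V(\mu)=\int V\,d\mu-\iint\log|x-y|\,\mu(dx)\mu(dy),
\end{equation}
and the reference measure is its minimizer $\mu_V$. The free transportation
inequality is due to Biane and Voiculescu \cite{BV} for quadratic $V$ and to
Hiai, Petz and Ueda \cite{HPU} for uniformly convex $V$. The free Log-Sobolev
inequality for uniformly convex $V$ is due to Biane \cite{Biane}. The last
two papers use random matrices. Following \cite{Pop}, Ledoux and Popescu
\cite{LP} replaced the matrices by monotone transport, enlarged the class of
potentials, and added an HWI and a Poincar\'e inequality.

We reprove these principal results, namely \cite[Theorems 2, 4, 5 and 8]{LP},
in all their parts. The one change is the constant in the $L^p$ Log-Sobolev
inequality, which is misprinted there and fails as printed
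(Remark~\ref{r:misprint}). The proofs are simpler in three ways.

The first concerns transportation. Its hard case is that of a convex $V$
which is uniformly convex only near infinity. The proof in \cite{LP} bounds
the variance of the displacement, and then controls its mean through a
weighted Cauchy--Schwarz inequality and a lower envelope for the weight. We
keep the idea of using the convexity of the logarithm where that of $V$ is
missing, which also appears in \cite{Mus}. But we compare the displacement of
each point with that of a point where $V''>0$, and a triangle inequality
replaces those three steps. The singular integral equation for $\mu_V$ and
the equations for its endpoints are not needed. In the uniformly convex
cases we claim no novelty: there our argument is the usual combination of
minimality and displacement convexity \cite{McC,AGS}, known for the
logarithmic energy from \cite{Blower,CFP}.

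The second concerns Log-Sobolev and HWI. The computation in \cite{LP} is made
for smooth compactly supported densities, and the general case is referred to
approximation arguments of Hiai, Petz and Ueda. Related computations in
\cite{CHSV,Mus} start from bounded densities. As in \cite{CHSV}, we transport
$\mu$ to $\mu_V$ and cut out the diagonal. This map is bounded and monotone,
so monotone convergence handles every $\mu$ of finite Fisher information, and
the approximation of $\mu$ drops out.

The third concerns the Poincar\'e inequality. The proofs in \cite{LP,LP2,HP}
go through Chebyshev polynomials and their number operator, or through the
free Ornstein--Uhlenbeck semigroup. Ours has no spectral ingredient. The
semicircular law is the projection of the uniform law on a disc, and a
difference quotient is the mean of a derivative along a chord. Averaging over
chords, in the manner of Crofton \cite{Crofton}, gives the sharp inequality.

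Section 2 contains the background and the transportation inequality,
Section 3 the Log-Sobolev and HWI inequalities, and Section 4 the Poincar\'e
inequality. We do not treat the further topics of \cite{LP}: potential
independent inequalities, the second Poincar\'e inequality, Jacobi operators
and the half-line.

\section{Transportation Inequality}

A potential is a lower semicontinuous function $V:\R\to\R$ with
$V(x)-2\log|x|\to\infty$ as $|x|\to\infty$. In particular it is bounded
below. We set $E(\mu)=+\infty$ unless both integrals in \eqref{e:E} converge
absolutely, so measures of finite energy have no atoms. From potential theory
we use the basic existence theorem \cite[Theorem I.1.3]{ST}.

\begin{theorem}\label{t:frostman}
The energy $E$ has a unique minimizer $\mu_V$ among probability measures on
$\R$. It has finite energy and compact support. For some constant $c_V$, the
function
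\[
\Phi(x)=V(x)-2\int\log|x-y|\,\mu_V(dy)-c_V
\]
satisfies $\Phi\le0$ everywhere on the support of $\mu_V$, and $\Phi\ge0$
quasi-everywhere, hence Lebesgue almost everywhere, on $\R$.
\end{theorem}

The classical example is $V(x)=\rho x^2$, for which
$\mu_V(dx)=\frac\rho\pi\sqrt{(2/\rho-x^2)_+}\,dx$. It corresponds to the
formula
\begin{equation}\label{e:sc}
\int_{-r}^r\log|x-y|\sqrt{r^2-y^2}\,dy=\frac\pi2x^2+\text{const},
\qquad |x|\le r.
\end{equation}
The following fact is also standard.

\begin{proposition}\label{p:supp}
If $V$ is convex, the support of $\mu_V$ is an interval $[a,b]$. If $V$ is
also $C^2$, then $V''(x_0)>0$ for some $x_0\in[a,b]$.
\end{proposition}

\begin{proof}
On the closure of a bounded gap of the support, $\Phi$ would be strictly
convex and nonpositive at both ends. It would then be negative inside, which
Theorem~\ref{t:frostman} excludes. Next, let $m$ be the mean of $\mu_V$. The
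energy of the image of $\mu_V$ under $x\mapsto x+t(x-m)$ is minimal at $t=0$.
Differentiating gives $\int V'(x)(x-m)\,d\mu_V=1$, so $V'$ is not constant
on $[a,b]$.
\end{proof}

Write $W_p$ for the Wasserstein distance of order $p\ge1$. If $\nu$ has no
atoms, every $\mu$ is the image $\theta_\#\nu$ of $\nu$ under a nondecreasing
map $\theta$, and $W_p^p(\mu,\nu)=\int|\theta(x)-x|^p\,\nu(dx)$
\cite[Section 2.2]{Vil}. We use the notation
\[
\partial f(x,y)=\frac{f(x)-f(y)}{x-y},\qquad
D(x,h)=V(x+h)-V(x)-V'(x)h,
\]
and, for $p>1$,
\[
c_p=\inf_{x\in\R}\big(|1+x|^p-|x|^p-p\,\sign(x)|x|^{p-1}\big).
\]
If $V$ is $C^1$ and $V(x)-\rho|x|^p$ is convex with $\rho\ge0$, then by
homogeneity
\begin{equation}\label{e:D}
D(x,h)\ge c_p\rho\,|h|^p\qquad\text{for all }x,h\in\R.
\end{equation}
For $p=2$ we have $c_2=1$, and this implication holds for every real $\rho$.

\begin{theorem}[Transportation inequality]\label{t:T}
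Let $V$ be a $C^1$ potential and $\mu$ any probability measure on $\R$.
\begin{enumerate}
\item If $V(x)-\rho x^2$ is convex with $\rho>0$, then
\[
\rho\,W_2^2(\mu,\mu_V)\le E(\mu)-E(\mu_V).
\]
Equality holds when $V(x)=\rho x^2$ and $\mu$ is a translate of $\mu_V$.
\item If $V$ is $C^2$ and convex, and $V''(x)\ge\rho>0$ for $|x|\ge r$, then
for a constant $C>0$ depending only on $V$,
\[
C\,W_2^2(\mu,\mu_V)\le E(\mu)-E(\mu_V).
\]
\item If $V(x)-\rho|x|^p$ is convex with $\rho>0$ and $p>1$, then
\[
c_p\rho\,W_p^p(\mu,\mu_V)\le E(\mu)-E(\mu_V).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\Delta=E(\mu)-E(\mu_V)$ is finite. Let $\id+\psi$ be the
nondecreasing map from $\mu_V$ to $\mu$. Since $\mu$ has no atoms,
$\partial\psi>-1$ almost everywhere for $\mu_V\otimes\mu_V$. For such pairs
$(x,y)$, the function
\[
F(t)=V(x+t\psi(x))-V(x)-\log\big(1+t\,\partial\psi(x,y)\big),
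\qquad 0\le t\le1,
\]
is convex and vanishes at $0$. Its terms are integrable because they are so
at $t=0$ and $t=1$: the first is convex in $t$ and bounded below, and the
last is monotone in $t$. By minimality,
\[
\iint F(t)\,d\mu_Vd\mu_V=E\big((\id+t\psi)_\#\mu_V\big)-E(\mu_V)\ge0.
\]
Thus $\Delta$ is at least the integral of the nonnegative function
$F(1)-F(t)/t$. Letting $t\to0$, Fatou's lemma gives
\begin{equation}\label{e:key}
\Delta\ge\iint\Big[D(x,\psi(x))+\ell\big(\partial\psi(x,y)\big)\Big]
\mu_V(dx)\mu_V(dy),
\end{equation}
where $\ell(u)=u-\log(1+u)$. Both terms in the bracket are nonnegative.

\smallskip\noindent\emph{Parts 1 and 3.} Drop $\ell$ and apply \eqref{e:D}.
When $V(x)=\rho x^2$, the measure $\mu_V$ is centered, so translating it by
$m$ gives $\Delta=\rho m^2$ and $W_2=|m|$.

\smallskip\noindent\emph{Part 2.} By Proposition~\ref{p:supp}, we have
$V''\ge2\gamma>0$ on some interval $[x_0-2\delta,x_0+2\delta]$ with $x_0$ in
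the support $[a,b]$. Then $A=[x_0-\delta,x_0+\delta]$ has $\mu_V(A)>0$.
Put $N(h)=\min(|h|,1)$. There is a constant $K$, depending only on $V$, such
that
\begin{align}
N(h)^2&\le K\,D(x,h) &&\text{for }x\in A,\label{e:a}\\
N(h)^2&\le K\,\ell\big(\tfrac h{x-y}\big)
 &&\text{for }x\ne y\text{ in }[a,b]\text{ with }\tfrac h{x-y}>-1,
 \label{e:b}\\
h^2&\le K\big(D(y,h)+N(h)^2\big)&&\text{for }y\in[a,b].\label{e:c}
\end{align}
Indeed, Taylor's formula and convexity give, respectively,
$D(x,h)\ge\gamma\min(|h|,\delta)^2$, $\ell(u)\ge N(u)^2/4$, and
$D(y,h)\ge\rho h^2/8$ as soon as $|h|\ge2(r+|a|+|b|)$.

Now $N(\psi(y))\le N(\psi(x))+N(\psi(x)-\psi(y))$. By \eqref{e:a} and
\eqref{e:b}, for almost all $(x,y)$ with $x\in A$,
\[
N(\psi(y))^2\le2K\Big[D(x,\psi(x))+\ell\big(\partial\psi(x,y)\big)\Big].
\]
Integrating and using \eqref{e:key}, we get
$\mu_V(A)\int N(\psi)^2d\mu_V\le2K\Delta$. Finally, by \eqref{e:c} and
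\eqref{e:key},
\[
W_2^2(\mu,\mu_V)=\int\psi^2\,d\mu_V
\le K\Big(1+\frac{2K}{\mu_V(A)}\Big)\Delta.\qedhere
\]
\end{proof}

\begin{remark}\label{r:cp}
\begin{enumerate}
\item The expression defining $c_p$ equals
$p(p-1)\int_0^1(1-t)|x+t|^{p-2}dt$. Hence $c_p>0$ for $p\ge2$, while $c_p=0$
for $1<p<2$. Nothing from \cite{LP} is lost in the latter range. That paper
assumes $V\in C^2$, and convexity of $V(x)-\rho|x|^p$ with $\rho>0$ and $p<2$
would make $V''$ unbounded near $0$.
\item The same interpolation gives the free Brunn--Minkowski inequality
\cite[Theorem 6]{LP}. We recall the argument of \cite{LP}, which we do not
improve. Suppose that three potentials satisfy
$V_3((1-t)x+ty)\le(1-t)V_1(x)+tV_2(y)$ for some $t\in(0,1)$ and all $x,y$.
If $\id+\psi$ is the nondecreasing map from $\mu_{V_1}$ to $\mu_{V_2}$, the
concavity of the logarithm yields
\[
E_{V_3}(\mu_{V_3})\le E_{V_3}\big((\id+t\psi)_\#\mu_{V_1}\big)
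\le(1-t)E_{V_1}(\mu_{V_1})+tE_{V_2}(\mu_{V_2}).
\]
\end{enumerate}
\end{remark}

\section{Log-Sobolev and HWI Inequalities}

Suppose that $\mu$ has a density in $L^3(\R)$. By the theorem of M.~Riesz
\cite[Chapter II]{Stein}, the functions
\[
H_\varepsilon\mu(x)=\int_{|x-y|>\varepsilon}\frac2{x-y}\,\mu(dy)
\]
converge in $L^3(\R)$ as $\varepsilon\to0$, and the limit defines the Hilbert
transform $H\mu$. The density also lies in $L^{3/2}(\R)$, so the convergence
holds in $L^1(\mu)$. The free Fisher information of order $q$ is
\[
I_q(\mu)=\int|V'-H\mu|^q\,d\mu,\qquad I(\mu)=I_2(\mu).
\]
It is $+\infty$ when $\mu$ has no density in $L^3(\R)$. Below, $1/p+1/q=1$.

\begin{theorem}[Log-Sobolev and HWI inequalities]\label{t:HWI}
Let $V$ be a $C^1$ potential with $V(x)-\rho|x|^p$ convex.
\begin{enumerate}
\item If $\rho>0$ and $p\ge2$, then for every probability measure $\mu$,
\begin{equation}\label{e:LSI}
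E(\mu)-E(\mu_V)\le\frac{I_q(\mu)}{q\,(p\,c_p\rho)^{q/p}}.
\end{equation}
For $p=2$ the right side is $I(\mu)/(4\rho)$.
\item If $p=2$ and $\rho\in\R$, or if $p>1$ and $\rho\ge0$, then for every
probability measure $\mu$,
\begin{equation}\label{e:HWI}
E(\mu)-E(\mu_V)\le I_q(\mu)^{1/q}\,W_p(\mu,\mu_V)
-c_p\rho\,W_p^p(\mu,\mu_V).
\end{equation}
The right side is read as $+\infty$ if $I_q$ or $W_p$ is infinite. When
$c_p\rho>0$, finiteness of $I_q$ implies that of $W_p$.
\end{enumerate}
For $p=2$ and $V(x)=\rho x^2$ with $\rho>0$, the translates of $\mu_V$ give
equality in both parts.
\end{theorem}

\begin{proof}
Put $\kappa=c_p\rho$ and $J=V'-H\mu$. We may assume $I_q(\mu)<\infty$, so
that $V'\in L^1(\mu)$. For every bounded nondecreasing $f$,
\begin{equation}\label{e:sym}
\int f\,H\mu\,d\mu=\iint\partial f\,d\mu\,d\mu.
\end{equation}
Indeed, exchanging $x$ and $y$ shows that
$\int fH_\varepsilon\mu\,d\mu=\iint_{|x-y|>\varepsilon}\partial f\,d\mu\,d\mu$,
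and monotone convergence applies because $\partial f\ge0$. We use
\eqref{e:sym} twice.

First take $f_n(x)=\max(-n,\min(x,n))$. Since $\partial f_n\le1$,
\begin{equation}\label{e:fn}
\int f_nV'\,d\mu\le1+\int f_nJ\,d\mu.
\end{equation}
By \eqref{e:D} with $h=-x$, and with $B=V(0)-\min V$,
\begin{equation}\label{e:xV}
xV'(x)\ge\kappa|x|^p+V(x)-V(0)\ge\kappa|x|^p-B.
\end{equation}
If $\kappa>0$, multiplying by $f_n(x)/x\in(0,1]$ gives
$f_nV'\ge\kappa|f_n|^p-B$. Then \eqref{e:fn} yields
$\kappa\|f_n\|_p^p\le1+B+\|J\|_q\|f_n\|_p$, with norms taken under $\mu$, so
$\mu$ has a finite $p$-th moment. We may therefore assume this moment finite
in all cases. As $f_nV'\ge-|\kappa||x|^p-B$, Fatou's lemma in \eqref{e:fn}
gives
\begin{equation}\label{e:virial}
\int xV'\,d\mu-1\le\int xJ\,d\mu.
\end{equation}
In view of \eqref{e:xV}, both $xV'$ and $V$ are $\mu$-integrable. The moment
and the $L^3$ density make $\log|x-y|$ integrable too, so $E(\mu)<\infty$.

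Next take for $f$ the nondecreasing map $T$ from $\mu$ to $\mu_V$. It is
bounded because $\mu_V$ has compact support. Write $W=W_p(\mu,\mu_V)$. Using
\eqref{e:D}, $\log u\le u-1$ and \eqref{e:sym}, and then \eqref{e:virial},
we obtain
\begin{align*}
E(\mu)-E(\mu_V)
&=\int(V-V\circ T)\,d\mu+\iint\log\partial T\,d\mu\,d\mu\\
&\le\int(x-T)V'\,d\mu-\kappa W^p+\int T\,H\mu\,d\mu-1\\
&\le\int(x-T)J\,d\mu-\kappa W^p.
\end{align*}
H\"older's inequality gives \eqref{e:HWI}. When $\kappa>0$, maximizing the
right side of \eqref{e:HWI} over $W\ge0$ gives \eqref{e:LSI}.

If $V(x)=\rho x^2$ and $\mu$ is the translate of $\mu_V$ by $m$, then
$J=2\rho m$ almost everywhere for $\mu$, by \eqref{e:sc}. For $p=2$, both
sides of \eqref{e:LSI} and of \eqref{e:HWI} then equal $\rho m^2$.
\end{proof}

\begin{remark}\label{r:misprint}
By Remark~\ref{r:cp}, the condition $p\ge2$ in part 1 is automatic under the
hypotheses of \cite[Theorem 4]{LP}. That theorem writes the constant as
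$k_p\rho^{-q/p}$ with $k_p=(pc_p)^{q/p}/q$. The application of Young's
inequality in its proof actually gives $k_p=(pc_p)^{-q/p}/q$, as in
\eqref{e:LSI}.

The printed value cannot be kept. Take $V(x)=|x|^p-pL^{p-1}x$ with $\rho=1$,
fix $\mu$ with a smooth compactly supported density, and let $L\to\infty$.
Then $I_q(\mu)\sim p^qL^p$. Comparing $\mu_V$ with the translate of $\mu$ by
$L$ gives $E(\mu)-E(\mu_V)\ge(p-1+o(1))L^p$. Any valid $k_p$ is therefore at
least $p^{-q/p}/q$. For the printed value this means $p^2c_p\ge1$. But
$x=-1/2$ shows that $c_p\le p\,2^{1-p}$, so this fails for $p=12$.
\end{remark}

\section{Poincar\'e Inequality}

In this section the potential need not be differentiable.

\begin{theorem}[Poincar\'e inequality]\label{t:P}
Let $V(x)-\rho x^2$ be convex with $\rho>0$, and let $[a,b]$ be the support
of $\mu_V$. For every $\phi\in C^1([a,b])$,
\begin{equation}\label{e:P}
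\int\phi'^2\,d\mu_V\ge\frac\rho{2\pi^2}\int_a^b\!\!\int_a^b
\partial\phi(x,y)^2\,
\frac{-2ab+(a+b)(x+y)-2xy}{2\sqrt{(x-a)(b-x)}\sqrt{(y-a)(b-y)}}\,dx\,dy.
\end{equation}
Equality holds when $V(x)-\rho x^2$ and $\phi$ are affine.
\end{theorem}

\begin{proof}
The theorem follows from two facts. The first is that, for
$\phi\in C^1([-1,1])$,
\begin{equation}\label{e:disc}
\int_{-1}^1\phi'(x)^2\sqrt{1-x^2}\,dx\ge\frac1{2\pi}
\int_{-1}^1\!\int_{-1}^1\partial\phi(x,y)^2
\frac{1-xy}{\sqrt{1-x^2}\sqrt{1-y^2}}\,dx\,dy.
\end{equation}
The second is that
\begin{equation}\label{e:dom}
\mu_V(dx)\ge\frac\rho\pi\sqrt{(x-a)(b-x)}\,dx\qquad\text{on }[a,b].
\end{equation}
Indeed, after inserting \eqref{e:dom} in \eqref{e:P}, the affine change of
variable from $[a,b]$ to $[-1,1]$ leaves $\rho/\pi$ times \eqref{e:disc}.
This reduction is the one in \cite{LP}. We prove both facts differently.

\smallskip\noindent\emph{Proof of \eqref{e:disc}.} Fix an angle $\alpha$ and
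cut the unit disc into parallel chords by writing
\[
z=e^{i\alpha}(\cos\beta+iu\sin\beta),\qquad0<\beta<\pi,\quad-1<u<1.
\]
The area element is $\sin^2\beta\,du\,d\beta$. The chord with parameter
$\beta$ joins $e^{is}$ to $e^{it}$, where $s=\alpha+\beta$ and
$t=\alpha-\beta$. The mean of $\phi'(\mathrm{Re}\,z)$ along it is
$\partial\phi(\cos s,\cos t)$, with $\partial\phi(x,x)=\phi'(x)$. Integrate
$\phi'(\mathrm{Re}\,z)^2$ over the disc and apply the Cauchy--Schwarz
inequality on each chord:
\[
2\int_{-1}^1\phi'(x)^2\sqrt{1-x^2}\,dx
\ge\int_0^\pi\partial\phi(\cos s,\cos t)^2\;2\sin^2\beta\,d\beta.
\]
Now average over $\alpha$. For $(\alpha,\beta)$ uniform on
$(0,2\pi)\times(0,\pi)$, the angles $s$ and $t$ are independent and uniform
modulo $2\pi$. In
\[
2\sin^2\beta=1-\cos s\cos t-\sin s\sin t,
\]
the last term is odd in $s$ and contributes nothing. Since $\cos s$ and
$\cos t$ have density $1/(\pi\sqrt{1-x^2})$, we obtain \eqref{e:disc}, with
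equality for affine $\phi$.

\smallskip\noindent\emph{Proof of \eqref{e:dom}.} We use the maximum
principle for the half-Laplacian (see e.g.\ \cite{Sil}), in the following
elementary form. Put $Uf(x)=\int\log|x-y|f(y)\,dy$. If $f$ is continuous,
compactly supported and smooth near $x$, then
\begin{equation}\label{e:half}
(Uf)''(x)=\int_0^\infty\frac{2f(x)-f(x+t)-f(x-t)}{t^2}\,dt.
\end{equation}
For smooth $f$, this follows on integrating
$\int_0^\infty(f''(x+t)+f''(x-t))\log t\,dt$ by parts twice. For $f$
vanishing near $x$, differentiate under the integral sign. A cutoff combines
the two cases. By \eqref{e:half}, $(Uf)''(x)<0$ if $f$ has a negative global
minimum at $x$.

Translate so that $[a,b]=[-R,R]$. Let $\chi$ be a smooth probability density
supported in $[-\varepsilon,\varepsilon]$, let $r=R-\varepsilon>0$, and set
\[
f(x)=(\mu_V*\chi)(x)-\frac\rho\pi\sqrt{(r^2-x^2)_+}.
\]
By Theorem~\ref{t:frostman}, $\Phi=0$ almost everywhere on $[-R,R]$. With
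\eqref{e:sc}, this gives $2Uf=V*\chi-\rho x^2+\text{const}$ on $(-r,r)$, and
this function is convex. So $f$ has no negative global minimum in $(-r,r)$.
Outside that interval $f\ge0$, hence $f\ge0$ everywhere. Letting
$\varepsilon\to0$ proves \eqref{e:dom}. If $V(x)-\rho x^2$ is affine, then
$\mu_V$ is a translate of the semicircular law of Section 2, and
\eqref{e:dom} is an equality.
\end{proof}

\end{document}
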